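# The Exact Worst-Case Convergence Rate of SOAP with Arbitrary Orthogonal Projection Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the worst-case nuclear-norm convergence rate of SOAP with arbitrary orthogonal projection matrices. Let the parameter be an $m\times n$ matrix, let $r=\min\{m,n\}$, and let the damping $\varepsilon$ be at most the noise variance $\sigma^2$. For a large number $K$ of iterations, the optimally tuned rate is the Euclidean rate $(\sigma^2L\Delta/K)^{1/4}$ multiplied by $[r(r+\min\{\sigma^2/\varepsilon,mn\})]^{1/4}$. This lowers the best known dimension factor from $\sqrt{m+n}$ to $\sqrt{\min\{m,n\}}$. It also replaces a factor that grows polynomially in $1/\varepsilon$ by a bounded one. The matching lower bound holds for every step size and every momentum parameter.

## 1 Introduction

Optimizers that use the matrix shape of neural network weights now compete with Adam (Kingma & Ba, 2015) in large-scale training. Shampoo (Gupta et al., 2018) preconditions the gradient from both sides, and Muon (Jordan et al., 2024) orthogonalizes the momentum. SOAP (Vyas et al., 2025) runs Adam in the eigenbasis of Shampoo's preconditioners.

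The first rate for SOAP is due to Li & Lin (2026), whose analysis allows arbitrary orthogonal projection matrices (Algorithm 1). Write $\rho=(\sigma^2L\Delta/K)^{1/4}$ and $N=\sigma^2/\varepsilon$, in the notation of Section 1.1. For one particular damping, they bound the average nuclear norm of the gradient by $O(\sqrt{mn}\,\rho)$ plus a lower-order term. The best bound we know of is that of Sun et al. (2026), namely $(2\sqrt{m+n}+16\sqrt N)\rho$ for $N\ge m+n$. At $N=m+n$ it matches the rate of Shampoo (Li et al., 2026). It diverges as $\varepsilon\to0$, unless a lower bound on the denominators is assumed. Their intermediate lemmas give the smaller leading factor $((m+n)N)^{1/4}$, which also diverges. Algorithm-specific lower bounds are known for AdaGrad in the $\ell_1$ norm (Jiang et al., 2025) and for the dependence of Adam on $K$ (Kim & Fan, 2026; Jin et al., 2026). We know of none that determines how SOAP depends on $m$, $n$ and $\varepsilon$.

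This note determines that dependence. For $0<\varepsilon\le\sigma^2$, $\max\{m,n\}\ge2$ and all sufficiently large $K$, we prove

$$
\inf_{\eta,\ \theta,\ \beta\le1-1/K}\ \sup\ \frac1K\sum_{k=1}^K\mathbb E\|\nabla f(X_k)\|_*
=\Theta\!\left(\sqrt[4]{r\big(r+\min\{N,mn\}\big)}\ \sqrt[4]{\frac{\sigma^2L\Delta}{K}}\right). \tag{1}
$$

The supremum is over objectives, gradient oracles and projection rules, and the constants are absolute. The factor multiplying $\rho$ has three regimes.

| Damping | Sun et al. (2026), Theorem 1 | Exact order |
|---|---|---|
| $1\le N\le r$ | not covered | $\sqrt r$ |
| $r\le N\le mn$ | $\sqrt N$, if $N\ge m+n$ | $(rN)^{1/4}$ |
| $N\ge mn$ | $\sqrt N$ | $(rmn)^{1/4}$ |

For square matrices, the factor rises from $n^{1/2}$ to $n^{3/4}$ as the damping decreases, and then stops growing. The first two regimes are attained with the momentum of Li & Lin, and the third without momentum. We show that neither their momentum nor any fixed $\theta\in(0,1)$ can attain the third when $N\gg mn$.

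> **Algorithm 1: Generalized SOAP** (Li & Lin, 2026)
>
> Choose $\eta,\varepsilon>0$, $\theta,\beta\in[0,1)$, $X_1$, and orthogonal $P_0,Q_0$. Set $M_0=V_0=0$. For $k=1,\dots,K$:
>
> 1. Query a stochastic gradient $G_k$ at $X_k$, and set $M_k=\theta M_{k-1}+(1-\theta)G_k$.
> 2. Set $G_k'=P_{k-1}^TG_kQ_{k-1}$ and $V_k=\beta V_{k-1}+(1-\beta)(G_k')^2$.
> 3. Set $X_{k+1}=X_k-\eta P_{k-1}\dfrac{P_{k-1}^TM_kQ_{k-1}}{\sqrt{V_k+\varepsilon}}Q_{k-1}^T$.
> 4. Choose orthogonal $P_k\in\mathbb R^{m\times m}$ and $Q_k\in\mathbb R^{n\times n}$.

The original SOAP is the special case in which $P_k,Q_k$ are periodically reset to the eigenvectors of moving averages of $G_kG_k^T$ and $G_k^TG_k$.

### 1.1 Problem Settings, Notations, and Assumptions

We minimize $f:\mathbb R^{m\times n}\to\mathbb R$ from a point $X_1$ with $f(X_1)-\inf f\le\Delta$. Squares, square roots and quotients of matrices are entrywise. Let $\mathcal F_k$ be the history through iteration $k$, and let $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$. Unless stated otherwise, $P_{k-1}$ and $Q_{k-1}$ are $\mathcal F_{k-1}$-measurable.

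The assumptions are those of Li & Lin, without their bound on the spectral norm of the noise:

1. Smoothness: $\|\nabla f(X)-\nabla f(Y)\|_F\le L\|X-Y\|_F$.
2. Unbiasedness: $\mathbb E_kG_k=\nabla f(X_k)$.
3. Bounded variance: $\mathbb E_k\|G_k-\nabla f(X_k)\|_F^2\le\sigma^2$.

Here $L,\Delta,\sigma>0$. Besides $r$, $N$ and $\rho$, we use

$$
d=mn,\qquad \mu=1-\theta,\qquad \mu_*=\sqrt{\frac{L\Delta}{K\sigma^2}},\qquad \langle x\rangle_k=(1-\beta)\sum_{t=1}^k\beta^{k-t}x_t .
$$

Given a partition $\mathcal B$ of the $d$ entries into $q$ blocks, let $\|A\|_{\mathcal B}$ be the sum of the Euclidean norms of the blocks of $A$. Define

$$
\mathcal E_{\mathcal B}=\frac1K\sum_{k=1}^K\mathbb E\big\|P_{k-1}^T\nabla f(X_k)Q_{k-1}\big\|_{\mathcal B}.
$$

A single block ($q=1$) gives the Frobenius norm. Singletons ($q=d$) give the projected $\ell_1$ norm used by Li & Lin. Rows or columns, whichever are fewer, give $q=r$. In that case $\mathcal E_{\mathcal B}\ge\frac1K\sum_k\mathbb E\|\nabla f(X_k)\|_*$, because each block has rank at most one and the nuclear norm is orthogonally invariant.

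## 2 Convergence Rate of SOAP

The first theorem keeps the step size and momentum of Li & Lin and allows any damping. Its condition on $K$ can always be met by enlarging $\sigma$, as they do, and it implies $\rho\le\sigma$. Taking $q=1$ and $\varepsilon=\sigma^2$ gives the dimension-free Frobenius rate $15\rho$, which matches the lower bound of Arjevani et al. (2023).

**Theorem 1.** *Let Assumptions 1–3 hold, and let $K\ge L\Delta/\sigma^2$, $\varepsilon>0$, $0\le\beta<1$, $1-\theta=\mu_*$ and $\eta=\mu_*\sqrt\varepsilon/(2L)$. The matrices $P_{k-1},Q_{k-1}$ may also depend on $G_k$. For every partition into $q$ blocks,*

$$
\mathcal E_{\mathcal B}\le4\sqrt[4]{q(q+N)}\;\rho+\frac{10\rho^2}{\sqrt\varepsilon}. \tag{2}
$$

*In particular, $\varepsilon=\sigma^2/r$ gives $\frac1K\sum_k\mathbb E\|\nabla f(X_k)\|_*\le15\sqrt{\min\{m,n\}}\,\rho$.*

The second theorem treats small damping. The first entry of the minimum in (3) gives a bound that depends on $\varepsilon$ only through a logarithm. The second entry gives the sharp leading term.

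**Theorem 2.** *Let Assumptions 1–3 hold and let $0<\varepsilon\le\sigma^2/d$. Put $\Lambda=\ln\big(\mathrm e+(\sigma^2+9K^2L\Delta)/\varepsilon\big)$ and suppose $K\ge2d\Lambda$. Take $\theta=0$, $1-\beta=\Lambda/K$ and $\eta=\sqrt{\Delta/(dLK)}$. For every partition into $q$ blocks,*

$$
\mathcal E_{\mathcal B}\le2q^{1/4}\sqrt{\sigma S}+2S,\qquad
S=5\sqrt{\frac{dL\Delta}K}+6d\sigma\min\left\{\sqrt{\frac\Lambda K},\ \frac{\Lambda\sqrt N}K\right\}. \tag{3}
$$

*In particular, $\frac1K\sum_k\mathbb E\|\nabla f(X_k)\|_*\le5(rmn)^{1/4}\rho$ for all sufficiently large $K$.*

Both proofs bound a weighted sum of squared gradient entries and then apply Lemma 1 below. In this section,

$$
g_k=P_{k-1}^T\nabla f(X_k)Q_{k-1},\qquad \xi_k=G_k'-g_k,\qquad D_k=\sqrt{V_k+\varepsilon}.
$$

Since $D_k\ge\sqrt\varepsilon$, induction shows that $X_k$, $G_k$ and $M_k$ are square integrable.

**Proof of Theorem 1.** By Minkowski's inequality, the weights $W_k=D_k=\sqrt{\varepsilon+\langle(g+\xi)^2\rangle_k}$ satisfy the first condition of Lemma 1 with $\varepsilon'=\varepsilon$. Lemma 2 gives the second condition with $S=7\rho^2/\sqrt\varepsilon$. Thus

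$$
\mathcal E_{\mathcal B}\le\sqrt{14}\,(qN+q^2)^{1/4}\rho+7\sqrt2\,\rho^2/\sqrt\varepsilon,
$$

which implies (2). For the last claim, take $q=N=r$ and use $\rho\le\sigma$. ∎

Lemma 1 may be applied with any valid bound on the variance. Li & Lin assume $\mathbb E_k\|G_k-\nabla f(X_k)\|_{op}^2\le\sigma_{op}^2$ and set $\varepsilon=\sigma_{op}^2$, so $r\varepsilon$ is such a bound. With exactly their parameters, their nuclear-norm bound $4\sqrt{mn}\,\rho+10\rho^2/\sigma_{op}$ therefore becomes $5\sqrt r\,\rho+10\rho^2/\sigma_{op}$.

The next proof uses a predictable surrogate for the denominator and a logarithmic potential, following Ward et al. (2019) and Défossez et al. (2022).

**Proof of Theorem 2.** Let $a=1-\beta$, so that $1/K\le a\le1/(2d)$. Define

$$
U_k=G_k'/D_k,\qquad W_k=\sqrt{\beta V_{k-1}+\varepsilon+a(g_k^2+\sigma^2)}.
$$

Both $g_k$ and $W_k$ are $\mathcal F_{k-1}$-measurable. Fix an entry and suppress its indices. The triangle inequality in $\mathbb R^3$ gives $(W_k-D_k)^2\le a(\xi_k^2+\sigma^2)$. By Cauchy–Schwarz and Young's inequality,

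$$
\begin{aligned}
\mathbb E_k[g_kU_k]&=\frac{g_k^2}{W_k}+\frac{g_k}{W_k}\mathbb E_k[U_k(W_k-D_k)]\\
&\ge\frac{g_k^2}{W_k}-\frac{|g_k|}{W_k}\sqrt{2a\sigma^2\,\mathbb E_kU_k^2}
\ \ge\ \frac{g_k^2}{2W_k}-b\,\mathbb E_kU_k^2,
\end{aligned} \tag{4}
$$

where $b=\sigma\min\{\sqrt a,a\sqrt N\}\ge a\sigma^2/W_k$.

Every entry of $U_k$ has modulus at most $a^{-1/2}\le\sqrt K$. Each step therefore has length at most $\sqrt{\Delta/L}$. Smoothness gives $\|\nabla f(X_1)\|_F^2\le2L\Delta$, and hence $\|\nabla f(X_k)\|_F\le3K\sqrt{L\Delta}$ for $k\le K$. So each entry of $V_K$ has mean at most $\sigma^2+9K^2L\Delta$.

From $D_k^2\ge\beta D_{k-1}^2+a(G_k')^2$ we get

$$
aU_k^2\le1-\frac{\beta D_{k-1}^2}{D_k^2}\le\ln\frac{D_k^2}{\beta D_{k-1}^2}.
$$

Sum over $k$, and use Jensen's inequality and $\ln(1/\beta)\le2a$. For each entry this gives

$$
\sum_{k=1}^K\mathbb EU_k^2\le\Lambda/a+2K=3K. \tag{5}
$$

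By smoothness and orthogonal invariance,

$$
f(X_{k+1})\le f(X_k)-\eta\sum_{i,j}g_{k,ij}U_{k,ij}+\frac{L\eta^2}2\|U_k\|_F^2 .
$$

Summing and applying (4) and (5), we obtain

$$
\frac1K\sum_{k,i,j}\mathbb E\frac{g_{k,ij}^2}{W_{k,ij}}\le\frac{2\Delta}{\eta K}+3d(L\eta+2b)=S .
$$

Let $\varepsilon'=\varepsilon+a\sigma^2$. Then $W_k^2=\varepsilon'+a\sum_{t\le k}\beta^{k-t}(g_t+\mathbf 1_{t<k}\xi_t)^2$, so Minkowski's inequality gives the first condition of Lemma 1. Since $q\varepsilon'\le2\sigma^2$ and $\sqrt2\cdot3^{1/4}<2$, that lemma proves (3).

As $K\to\infty$, we have $S=(5+o(1))\sqrt{dL\Delta/K}$. The last claim follows from $2\sqrt5<5$. ∎

The following lemma refines the denominator estimates of Li et al. (2025) and Sun et al. (2026, Lemmas 2–3). Kim & Fan (2026) use the same Minkowski splitting for single entries. Sun et al. control rows and columns together, whereas one family of blocks suffices here.

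**Lemma 1.** *Let Assumption 3 hold and let $\varepsilon'>0$. Suppose that entrywise positive random matrices $W_k$ satisfy*

$$
W_k\le\sqrt{\varepsilon'+\langle\xi^2\rangle_k}+\sqrt{\langle g^2\rangle_k}\quad\text{entrywise},\qquad
\frac1K\sum_{k,i,j}\mathbb E\frac{g_{k,ij}^2}{W_{k,ij}}\le S .
$$

*Then $\mathcal E_{\mathcal B}\le\sqrt{2S}\,(q\sigma^2+q^2\varepsilon')^{1/4}+\sqrt2\,S$.*

**Proof.** Fix a block $B$. Let $x_k$ and $y_k$ be the Euclidean norms of $g_k$ and $\xi_k$ on $B$, and set

$$
v_k=\sqrt{\varepsilon'+\langle y^2\rangle_k},\qquad b_k=v_k+\sqrt{\langle x^2\rangle_k}.
$$

Then $b_k\ge W_{k,ij}$ on $B$, and $b_k\ge\beta^{(k-t)/2}b_t$ for $t\le k$. Since $b_k^2\le2v_kb_k+\langle x^2\rangle_k$,

$$
b_k\le2v_k+(1-\beta)\sum_{t\le k}\beta^{(k-t)/2}\frac{x_t^2}{b_t}.
$$

As $(1-\beta)/(1-\sqrt\beta)\le2$, it follows that $\sum_kb_k\le2\sum_kv_k+2\sum_kx_k^2/b_k$.

Now sum over the blocks. By Cauchy–Schwarz and orthogonal invariance, $\sum_B\mathbb Ev_k\le\sqrt{q(q\varepsilon'+\sigma^2)}$. By hypothesis, $\frac1K\sum_{k,B}\mathbb E[x_k^2/b_k]\le S$. Another application of Cauchy–Schwarz gives

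$$
\mathcal E_{\mathcal B}^2\le\Big(\frac1K\sum_{k,B}\mathbb E\frac{x_k^2}{b_k}\Big)\Big(\frac1K\sum_{k,B}\mathbb Eb_k\Big)\le S\Big(2\sqrt{q\sigma^2+q^2\varepsilon'}+2S\Big).\qquad∎
$$

The next lemma is due to Li & Lin and, for projections that depend on $G_k$, to Sun et al. (2026, Lemma 1). We include a short proof.

**Lemma 2.** *Under the conditions of Theorem 1, $\frac1K\sum_{k,i,j}\mathbb E[g_{k,ij}^2/D_{k,ij}]\le7\rho^2/\sqrt\varepsilon$.*

**Proof.** Define

$$
\|A\|_k^2=\sum_{i,j}\frac{(P_{k-1}^TAQ_{k-1})_{ij}^2}{D_{k,ij}},\qquad E_k=M_k-\nabla f(X_k),\qquad s_k=\|X_{k+1}-X_k\|_F^2 .
$$

We have $\|E_k\|_k^2\le\|E_k\|_F^2/\sqrt\varepsilon$ and $s_k\le\eta^2\|M_k\|_k^2/\sqrt\varepsilon$. Smoothness, polarization and $\eta=\mu\sqrt\varepsilon/(2L)$ give

$$
\begin{aligned}
f(X_{k+1})-f(X_k)&\le\frac\eta2\Big(\|E_k\|_k^2-\|\nabla f(X_k)\|_k^2-\|M_k\|_k^2\Big)+\frac L2s_k\\
&\le-\frac\eta2\|\nabla f(X_k)\|_k^2-\frac L{2\mu}s_k+\frac\mu{4L}\|E_k\|_F^2 .
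\end{aligned} \tag{6}
$$

Put $X_0=X_1$, so that $s_0=0$ and $\|E_0\|_F^2\le2L\Delta$. The identity

$$
E_k=\theta\big(E_{k-1}+\nabla f(X_{k-1})-\nabla f(X_k)\big)+\mu\big(G_k-\nabla f(X_k)\big)
$$

implies $\mathbb E\|E_k\|_F^2\le\theta\,\mathbb E\|E_{k-1}\|_F^2+L^2\mathbb Es_{k-1}/\mu+\mu^2\sigma^2$. Since $K\mu^2\sigma^2=L\Delta$,

$$
\mu\sum_k\mathbb E\|E_k\|_F^2\le3L\Delta+\frac{L^2}\mu\sum_k\mathbb Es_k .
$$

Summing (6) now yields $\frac\eta2\sum_k\mathbb E\|\nabla f(X_k)\|_k^2\le\frac74\Delta$, which is the claim. ∎

## 3 Lower Bound for SOAP

An *instance* consists of an objective, a starting point, an oracle and a projection rule that satisfy the conditions of Section 1.1. It may depend on $K$ and on the hyperparameters. As Assumptions 2–3 permit, the conditional law of $G_k$ may depend on the history. Let $\mathcal R_K(\eta,\theta,\beta)$ be the supremum of $\frac1K\sum_k\mathbb E\|\nabla f(X_k)\|_*$ over all instances.

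We require $\beta\le1-1/K$, so that the second-moment memory is no longer than the run. Some such restriction is needed. If $\beta\to1$ with $K$ fixed, then $V_k\to0$ and the method becomes momentum SGD for every $\varepsilon$.

Part (i) below, together with Theorem 1 for $N\le d$ and Theorem 2 for $N>d$, proves (1). Part (ii) shows that the leading term of (2) for $q=r$ remains sharp when $N>d$. Part (iii) shows that $\theta=0$ in Theorem 2 cannot be replaced by a constant such as $0.9$. Unlike the examples of Reddi et al. (2018), this failure persists for $\beta=1-1/K$.

**Theorem 3.** *Let $\max\{m,n\}\ge2$ and $0<\varepsilon\le\sigma^2$. There are an absolute constant $c>0$ and a threshold $K_0=K_0(m,n,L,\Delta,\sigma,\varepsilon)$ such that the following hold for all $K\ge K_0$, $\eta>0$, $0\le\theta<1$ and $0\le\beta\le1-1/K$.*

*(i) $\mathcal R_K\ge c\sqrt[4]{r(r+\min\{N,d\})}\;\rho$.*

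*(ii) If $1-\theta\le\mu_*$, then $\mathcal R_K\ge c\sqrt[4]{r(r+N)}\;\rho$.*

*(iii) $\mathcal R_K\ge c\min\{\sqrt{L\Delta},\ \theta^2(1-\theta)^2\sqrt\varepsilon\}$.*

In the main construction, the $r$ diagonal entries receive large noise and descend slowly. The other entries receive small, state-dependent noise that drives them uphill and cancels this progress. Kim & Fan (2026) also offset progress with an uphill coordinate inside a truncated objective, and Jin et al. (2026) use an uphill phase before a slow descent. Their constructions rely on rare large gradients. Ours uses bounded noise and the ratchet effect of Büttiker (1987) and Landauer (1988).

By transposition, assume $m\le n$. Below, $c$ and $C$ are positive absolute constants that may change from line to line. "Large $K$" is always uniform in $\eta,\theta,\beta$. Set

$$
h=\frac\eta{\sqrt\varepsilon},\qquad\omega=\sqrt{Lh\mu},\qquad
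\bar a=\frac2{\sqrt{17}}+\frac1{\sqrt5},\qquad\delta=\frac2{\sqrt{17}}-\frac1{\sqrt5}>0,\qquad C_0=\frac4\delta .
$$

We use two building blocks.

- The Huber function $H_\gamma$, on $\mathbb R$ or $\mathbb R^2$, has $H_\gamma(0)=0$ and gradient $Ly\min\{1,\gamma/(L|y|)\}$. It is nonnegative and $L$-smooth.
- For $|g|\le s$, the *two-point law* with mean $g$ and magnitude $s$ takes the values $\pm s$ with probabilities $(1\pm g/s)/2$. Its square is not random, so it makes $V_k$ predictable.

**Proof of Theorem 3.** For (i) and (ii) there are four cases. The first three give bounds that decay more slowly than $K^{-1/4}$, and so imply both claims for large $K$.

*Case (a): $\omega\ge K^{-1/10}$.* Take identity projections, $X_1=0$, and $f=H_\gamma(x)$, where $x$ is the $(1,1)$ entry and $\gamma=\sqrt\varepsilon/2$. Use the two-point oracle of magnitude $2\gamma$ in that entry.

Given the past, $x_{k+1}$ takes two values, each with probability at least $1/4$. Since $V_k\le\varepsilon$, they are at least $2h\mu\gamma$ apart. Hence $\mathbb E|H_\gamma'(x_{k+1})|\ge\frac\gamma4\min\{1,\omega^2\}$, and $\mathcal R_K\ge c\sqrt\varepsilon K^{-1/5}$.

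*Case (b): $\omega\le K^{-4/5}$.* Use the same function with exact gradients, $\gamma=\sqrt{L\Delta/2}$ and $x_1=2\gamma/L$. The initial gap is at most $\Delta$. Since $|M_k|\le k\mu\gamma$, we have $|x_k-x_1|\le\omega^2k^2\gamma/L$. The derivative therefore equals $\gamma$ for all $k\le K^{4/5}$, and $\mathcal R_K\ge c\sqrt{L\Delta}K^{-1/5}$.

*Case (c): $K^{-4/5}<\omega<K^{-1/10}$ and $\omega\ge C_0\mu$.* Lemma 4 gives $\mathcal R_K\ge c\sqrt\varepsilon/\ln^2K$.

*Case (d): $\omega<K^{-1/10}$ and $\omega<C_0\mu$.* Here

$$
Lh\le C_0^2\mu\qquad\text{and}\qquad Lh\le C_0K^{-1/10}. \tag{7}
$$

*The instance.* Let $\kappa\le1/12$ be the absolute constant of Lemma 5, and let

$$
\Phi(t)=\tfrac14t+2\sin t+\tfrac14\sin2t,\qquad\nu(t)=4+2\cos t. \tag{8}
$$

Note that $|\Phi'|,|\Phi''|\le3$ and $2\le\nu\le6$. Put

$$
\bar N=\min\{N,d\},\quad s^2=\frac{\kappa\varepsilon\bar N}d,\quad s_0^2=\frac{\sigma^2}{2r},\quad\bar s^2=s_0^2+\varepsilon,\quad\tau=\frac{\kappa^2Lh}{C_0^2},\quad\ell=\frac{hs}{\sqrt\tau}.
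$$

By (7), $\tau\le\kappa^2\mu$. For a slope $\gamma=O(K^{-1/4})$ chosen below, define

$$
F(X)=\gamma\sum_{i=1}^rX_{ii}+hs^2\sum_{i\ne j}\Phi(X_{ij}/\ell),\qquad f=\chi\circ F,\qquad X_1=0 .
$$

Here $\chi(0)=0$, and $\chi'$ equals $0$ below $-\Delta$, equals $1$ above $-\Delta/2$, and is linear in between. The initial gap is at most $\Delta$. The Lipschitz constant of $\nabla f$ is at most

$$
\frac{3\tau}h+\frac2\Delta\sup\|\nabla F\|_F^2\le\frac L2+\frac2\Delta(r\gamma^2+9\tau\sigma^2),
$$

which by (7) is at most $L$ for large $K$.

Use identity projections. Draw the entries of $G_k$ independently from two-point laws with means $\partial_{ij}f(X_k)$. The magnitude is $s_0$ on the diagonal and $s\sqrt{\nu(X_{k,ij}/\ell)}$ off it. These laws exist for large $K$, because the means are bounded by $\gamma$ and $3s\sqrt\tau$ respectively. The total variance is at most $\sigma^2/2+6\kappa\sigma^2\le\sigma^2$.

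Consider also the run on $F$ with the same random seeds. The two runs agree as long as $F(X_k)\ge-\Delta/2$, and during that time

$$
\|\nabla f(X_k)\|_*\ge\sum_i\partial_{ii}f(X_k)=r\gamma .
$$

We show that, with probability at least $1/2$, the run on $F$ stays at or above $-\Delta/2$ throughout.

*Off-diagonal entries.* Divide such an entry by $\ell$, and divide its stochastic gradient and momentum by $s$. This gives the process of Lemma 5 with $\kappa_1=s^2/\varepsilon$. Apply that lemma with $A=\Delta/(4dhs^2)$, which tends to infinity by (7). Take a union bound over the $d-r\ge d/2$ entries. For large $K$, with probability at least $3/4$, their contribution to $F(X_{k+1})$ is at least

$$
c_1\bar NL\eta^2k-\Delta/4\qquad\text{for all }k\le K, \tag{9}
$$

where $c_1>0$ is absolute.

*Diagonal entries.* These use the deterministic step sizes $h_j=\eta/\sqrt{(1-\beta^j)s_0^2+\varepsilon}\le h$. Since $1-\beta^j\ge j/(2K)$,

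$$
\sum_{j\le k}h_j\le3\eta\sqrt{kK}/\bar s .
$$

Each momentum entry has mean in $[0,\gamma]$. So the mean contribution of the diagonal to $F(X_{k+1})$ is at least $-3r\gamma^2\eta\sqrt{kK}/\bar s$.

The deviation from this mean is a linear combination of $kr$ independent centered variables, each with range $2s_0$. Its coefficients have modulus $\gamma\mu\sum_{j=t}^kh_j\theta^{j-t}\le\gamma h$. By Hoeffding's inequality, the deviation exceeds $\gamma h\sigma\sqrt k\ln K$ with probability at most $2\exp(-\ln^2K)$.

*Combining the two parts.* Take a union bound over $k$ and use (9). For large $K$, with probability at least $1/2$, all $k\le K$ satisfy

$$
F(X_{k+1})+\frac\Delta2\ge\Big(\frac\Delta4+c_1\bar NL\eta^2k\Big)-\eta\sqrt k\Big(\frac{3r\gamma^2\sqrt K}{\bar s}+\gamma\sqrt N\ln K\Big). \tag{10}
$$

Let $N'=\bar N$ for part (i) and $N'=N$ for part (ii). The first bracket in (10) is at least $c_2\eta\sqrt{kN'L\Delta}$ for an absolute $c_2>0$. For (i), this is the arithmetic–geometric mean inequality. For (ii), it holds because (7) and $\mu\le\mu_*$ give $\eta\sqrt{KNL\Delta}\le C_0^2\Delta$.

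Choose $\gamma$ by

$$
6r\gamma^2=c_2\bar s\sqrt{N'L\Delta/K}.
$$

Since $\gamma\ln K\to0$, the right side of (10) is nonnegative for large $K$. Hence $\mathcal R_K\ge r\gamma/2$. Finally,

$$
(r\gamma)^4=\frac{c_2^2}{36}N'\Big(\frac r2+\frac{r^2}N\Big)\rho^4\ge\frac{c_2^2}{144}\,r(r+N')\rho^4,
$$

because either $N'=N$ or $N'=d\ge r$. This proves (i) and (ii).

*Part (iii).* We may assume $\theta>0$ and $K\ge20$. If $LhK\le25$, use the instance of case (b) with $\gamma=\sqrt{L\Delta/26}$ and $x_1=26\gamma/L$. The iterate moves by at most $hK\gamma\le25\gamma/L$, so the derivative equals $\gamma$ throughout.

If $LhK>25$, use Lemma 3 with $\gamma=\delta\theta\mu\sqrt\varepsilon/15$ and $e_k=-1$. In its notation, $|\xi_k|\ge\frac25\sqrt\varepsilon$ and $\mu\xi_k=M_k-\mathbb E_kM_k$. Therefore $\mathbb E|M_k|\ge\mu\sqrt\varepsilon/5$. Also $|\mathbb E\hat M_k|=|\mathbb EM_k|\le\gamma$. For $k>K_1$, it follows that

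$$
\mathbb E\operatorname{Re}(y_{k+1}-y_k)\ge h\big(\delta\,\mathbb E|\hat M_k|-\gamma\big)\ge h\big(\delta\theta\mu\sqrt\varepsilon/5-2\gamma\big)=h\gamma .
$$

Let $j=\lfloor K/5\rfloor$, so that $Lhj\ge4$, and let $K_1<k\le K_1+j$. The variable $\operatorname{Re}(y_{k+j}-y_k)$ has mean at least $hj\gamma$ and never exceeds $hj\sqrt\varepsilon$. With probability at least $\gamma/(2\sqrt\varepsilon)$, it is therefore at least $hj\gamma/2\ge2\gamma/L$. On that event, $|g_k|=\gamma$ or $|g_{k+j}|=\gamma$. Summing over $k$ gives $\mathcal R_K\ge c\gamma^2/\sqrt\varepsilon$. ∎

**Remark (the original SOAP).** For the step size and momentum of Theorem 1, the bound in (ii) also holds for the eigenvector rule. These parameters fall in case (d), where the proof of (ii) does not need the off-diagonal terms. Delete those terms and their noise, and give the diagonal entries strictly decreasing magnitudes in $[s_0/2,s_0]$. This changes only the constants.

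Start from zero preconditioners and identity projections, and sort eigenvalues in decreasing order. The first $r$ eigenvectors on each side are then coordinate vectors up to sign, so the iterates are those of identity projections. We do not determine whether the eigenvector rule can beat (1) with other hyperparameters.

The next lemma shows how the projections can steer the update.

**Lemma 3.** *Let $n\ge2$, $\varepsilon\le\sigma^2$, $\beta\le1-1/K$, $0<\gamma\le\sqrt\varepsilon/8$ and $K_1=\lceil K/2\rceil$. Identify the first two entries of the first row with a complex number $y$. Take $f=H_\gamma(y)$ and $X_1=0$. Fix any rule for choosing $\mathcal F_{k-1}$-measurable unit complex numbers $e_k$.*

*There is an instance with this objective in which all other entries of $G_k,M_k,X_k$ vanish. Write $g_k=\nabla H_\gamma(y_k)$, $\xi_k=G_k-g_k$ and $\hat M_k=\theta M_{k-1}+\mu g_k$. Then $\sqrt{5\varepsilon}/4\le|G_k|\le\sqrt\varepsilon$ for all $k$. For $k>K_1$, we have $|G_k|=\sqrt{5\varepsilon}/4$ and*

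$$
y_{k+1}=y_k-hA_kM_k,\qquad A_k\hat M_k=\bar a\hat M_k+\delta|\hat M_k|e_k,
$$

*where $A_k$ is an $\mathcal F_{k-1}$-measurable real-linear map of norm at most one.*

**Proof.** Take $P_{k-1}=I$. Let $Q_{k-1}$ rotate the first two columns by an $\mathcal F_{k-1}$-measurable angle $\varphi_k$, with $\varphi_k=0$ for $k\le K_1$.

Draw the two projected entries of $G_k$ from unbiased two-point laws. For $k>K_1$, use the magnitudes $\sqrt\varepsilon/4$ and $\sqrt\varepsilon/2$. For $k\le K_1$, divide these by $\sqrt{1-\beta^{K_1}}$. Since $1-\beta^{K_1}\ge1-\mathrm e^{-1/2}>1/3$, the bounds on $|G_k|$ hold, and so does Assumption 3.

For all $k\ge K_1$, the two entries of $V_k$ are exactly $\varepsilon/16$ and $\varepsilon/4$. So $A_k$ has eigenvalues $4/\sqrt{17}=\bar a+\delta$ and $2/\sqrt5=\bar a-\delta$ in the rotated basis. In complex notation,

$$
A_kw=\bar aw+\delta\exp(2\mathrm i\varphi_k)\overline w .
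$$

Since $\hat M_k$ is $\mathcal F_{k-1}$-measurable, we can choose $\varphi_k$ so that $\exp(2\mathrm i\varphi_k)\overline{\hat M_k}=|\hat M_k|e_k$. ∎

Steering perpendicular to the momentum acts like a complex step size. The next lemma shows that this destabilizes long momentum.

**Lemma 4.** *In case (c), $\mathcal R_K\ge c\sqrt\varepsilon/\ln^2K$ for large $K$.*

**Proof.** Apply Lemma 3 with $\gamma=\sqrt\varepsilon/8$, choosing $e_k$ so that $|\hat M_k|e_k=\mathrm i\hat M_k$. Put $\alpha=\bar a+\mathrm i\delta$, which satisfies $0.9<|\alpha|<1$. Let $u_k=Ly_k$ and $w_k=Lh\alpha M_{k-1}$. For $k>K_1$, we have $3\gamma\le|\xi_k|\le6\gamma$ and

$$
w_{k+1}=\theta w_k+\omega^2\alpha(g_k+\xi_k),\qquad
u_{k+1}=u_k-\theta w_k-\omega^2(\alpha g_k+A_k\xi_k). \tag{11}
$$

Moreover $|g_k|=\min\{|u_k|,\gamma\}$, and $g_k=u_k$ when $|u_k|\le\gamma$.

*Step 1: an unstable mode.* Let $z$ be a root of largest modulus of

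$$
(z-1)(z-\theta)=-\omega^2\alpha z .
$$

For large $K$ we have $\theta>0$. Then $|z|^2\ge\theta$ and $z+\theta/z=1+\theta-\omega^2\alpha$, so $|z|\le4$. Thus $|z-1||z-\theta|\le4\omega^2$. This gives $|\operatorname{Im}z|\le2\omega$ and $|z-\theta|\le2\omega+\mu\le3\omega$.

Taking imaginary parts, $(1-\theta/|z|^2)\operatorname{Im}z=-\delta\omega^2$. Hence $1-\theta/|z|^2\ge\delta\omega/2$. Since $\mu\le\delta\omega/4$, we conclude that

$$
|z|^2\ge1+\delta\omega/4 . \tag{12}
$$

Define

$$
\zeta_k=(z-\theta)u_k-\theta w_k,\qquad\lambda_k=-\omega^2\big((z-\theta)A_k\xi_k+\theta\alpha\xi_k\big).
$$

By (11), $\zeta_{k+1}=z\zeta_k+\lambda_k$ whenever $|u_k|\le\gamma$. The $\lambda_k$ are martingale differences, and $\omega^2\gamma\le|\lambda_k|\le12\omega^2\gamma$ for large $K$.

*Step 2: leaving the quadratic region.* Let $B=\lceil(\ln K)^2/\omega\rceil$, which is $o(K)$. Fix $t$ with $K_1<t\le K-2B$, and condition on $\mathcal F_{t-1}$. Put

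$$
Y=\zeta_t+\sum_{j=0}^{B-1}z^{-j-1}\lambda_{t+j},\qquad v^2=\omega^4\gamma^2\sum_{j=1}^B|z|^{-2j}\ge\frac{\omega^4\gamma^2}{16}.
$$

Orthogonality of martingale differences gives $\mathbb E|Y|^2\ge|\zeta_t|^2+v^2$. Burkholder's inequality gives $\mathbb E|Y|^4\le C(|\zeta_t|^4+v^4)$. By the Paley–Zygmund inequality, $|Y|\ge\omega^2\gamma/8$ with probability at least $c$.

Suppose that $|u_k|\le\gamma$ for all $k\in[t,t+B]$. Then $Y=z^{-B}\zeta_{t+B}$. Since (11) gives $w_{k+1}=u_k-u_{k+1}+O(\omega^2\gamma)$, we also have $|\zeta_{t+B}|\le C\gamma$. By (12) and $\omega>K^{-4/5}$,

$$
|Y|\le C\gamma\exp(-c\ln^2K)<\omega^2\gamma/8
$$

for large $K$. Therefore, with conditional probability at least $c$, some $k\in[t,t+B]$ has $|u_k|>\gamma$.

*Step 3: time spent at large gradients.* Take such a $k$. Let $J=\lfloor c_3/\omega\rfloor\le B$, where $c_3\le1/2$ is a sufficiently small absolute constant. Iterating (11) gives, for $0\le j\le J$,

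$$
\big|u_{k+j}-u_k+(\theta+\dots+\theta^j)w_k\big|\le Cj^2\omega^2\gamma\le\gamma/4 .
$$

Since $\mu J\le1/2$, the sum $\theta+\dots+\theta^j$ lies in $[j/2,j]$. There are two possibilities.

- If $J|w_k|\le6|u_k|$, then $|u_{k+j}|\ge\gamma/4$ for all $j\le J/12$.
- Otherwise, $|u_{k+j}|\ge\gamma/4$ for all $J/2\le j\le J$.

Thus $\sum_{k=t}^{t+2B}\mathbb E|g_k|\ge c\gamma/\omega$. Summing over at least $cK/B$ disjoint windows proves the lemma. ∎

The last lemma is a quantitative ratchet that is uniform in $\theta$ and $\beta$. It removes the momentum by the usual auxiliary sequence for the heavy-ball method (Ghadimi et al., 2015).

**Lemma 5.** *There is an absolute constant $\kappa\in(0,1/12]$ with the following property. Let $\Phi,\nu$ be as in (8), let $0<\tau\le\kappa^2\mu$ and $0\le\kappa_1\le\kappa$, and set $t_1=p_0=0$. Given the past, draw $\mathsf g_k$ from the two-point law with mean $\sqrt\tau\,\Phi'(t_k)$ and magnitude $\sqrt{\nu(t_k)}$. Set*

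$$
p_k=\theta p_{k-1}+\mu\mathsf g_k,\qquad a_k=\big(1+\kappa_1\langle\nu(t)\rangle_k\big)^{-1/2},\qquad t_{k+1}=t_k-\sqrt\tau\,a_kp_k .
$$

*Then, for every $A>0$, with probability at least $1-C/A$,*

$$
\Phi(t_{k+1})\ge c\tau k-A\qquad\text{for all }k\ge1 .
$$

**Proof.** Until $\kappa$ is fixed in Step 3, no constant depends on it. The factor $a_k$ is $\mathcal F_{k-1}$-measurable and lies in $[1-3\kappa,1]$. Put $\xi_k=\mathsf g_k-\mathbb E_k\mathsf g_k$ and $\hat p_k=\mathbb E_kp_k$. Then $|\xi_k|\le3$.

*Step 1: the size of the momentum.* By convexity, $\hat p_k^2\le\theta p_{k-1}^2+9\mu\tau$. Therefore

$$
p_k^2\le\theta p_{k-1}^2+10\mu^2+2\mu\hat p_k\xi_k,\qquad\mathbb E\hat p_k^2\le\mathbb Ep_k^2\le10\mu .
$$

Summing the first inequality gives

$$
T_k:=\frac\tau{\mu^2}\Big(p_k^2+\mu\sum_{j<k}p_j^2\Big)\le10\tau k+\frac{2\tau}\mu\sum_{j\le k}\hat p_j\xi_j . \tag{13}
$$

The last term is a martingale whose increments have second moment at most $C\tau^2/\mu\le C\tau$. Note also that $T_k\ge(\tau/\mu)\sum_{j\le k}p_j^2$.

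*Step 2: removing the momentum.* Let $z_k=t_k-\theta\sqrt\tau\,a_kp_{k-1}/\mu$. Then $z_1=0$ and

$$
z_{k+1}=z_k-\sqrt\tau\,a_k\mathsf g_k-\varrho_k,\qquad\varrho_k=\frac{\theta\sqrt\tau}\mu(a_{k+1}-a_k)p_k .
$$

We have $|z_j-t_j|\le\sqrt\tau\,|p_{j-1}|/\mu\le\kappa(1+p_{j-1}^2/\mu)$. Hence

$$
\tau\sum_{j\le k}|z_j-t_j|\le\kappa(\tau k+T_k),\qquad|z_{k+1}-t_{k+1}|\le\sqrt{T_k}\le\kappa T_k+1/\kappa . \tag{14}
$$

To bound $\varrho_j$, write

$$
\langle\nu(t)\rangle_{j+1}-\langle\nu(t)\rangle_j=(1-\beta)\Big[\beta^j\nu(t_1)+\sum_{i\le j}\beta^{j-i}\big(\nu(t_{i+1})-\nu(t_i)\big)\Big].
$$

Since $|\nu(t_{i+1})-\nu(t_i)|\le2\sqrt\tau\,|p_i|$, this gives

$$
|a_{j+1}-a_j|\le3\kappa(1-\beta)\beta^j+\kappa\sqrt\tau\,\langle|p|\rangle_j .
$$

Young's convolution inequality gives $\sum_{j\le k}|p_j|\langle|p|\rangle_j\le\sum_{j\le k}p_j^2$. Consequently,

$$
\sum_{j\le k}|\varrho_j|\le\kappa T_k+R,\qquad R=\frac{3\kappa\sqrt\tau}\mu\sum_{j\ge1}(1-\beta)\beta^j|p_j|,\qquad\mathbb ER\le1 . \tag{15}
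$$

*Step 3: the uphill drift.* Let $\Psi(t)=\int_0^t\exp(\sin u)\,du$. Its first three derivatives are bounded. Since $\Phi'(t)=2\cos t+\cos^2t-\frac14$,

$$
-\Phi'\Psi'+\tfrac12\nu\Psi''=\tfrac14\Psi'\ge\tfrac1{11}.
$$

Expand $\Psi$ to second order at $z_j$, using $\mathsf g_j=\sqrt\tau\,\Phi'(t_j)+\xi_j$ and $\mathsf g_j^2=\nu(t_j)$. The cubic remainder is at most $C\tau^{3/2}\le C\kappa\tau$. In the terms of order $\tau$, replace $a_j$ by $1$ and $z_j$ by $t_j$. This gives

$$
\Psi(z_{j+1})-\Psi(z_j)\ge\frac\tau{11}-\sqrt\tau\,a_j\Psi'(z_j)\xi_j-C\tau\big(\kappa+|z_j-t_j|\big)-C|\varrho_j| .
$$

Sum over $j\le k$ and apply (14) and (15). For an absolute constant $C_1$,

$$
\Psi(t_{k+1})\ge\frac{\tau k}{11}-C_1\kappa(\tau k+T_k)-C_1(R+1/\kappa)-\sqrt\tau\sum_{j\le k}a_j\Psi'(z_j)\xi_j .
$$

Fix $\kappa\le1/12$ with $11C_1\kappa\le1/22$, and substitute (13). The derivatives $\Phi'$ and $\Psi'$ are $2\pi$-periodic with positive means, so $\Phi$ is a positive multiple of $\Psi$ plus a bounded function. We obtain, for an absolute $c_4>0$,

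$$
\Phi(t_{k+1})\ge2c_4\tau k-C(1+R)+Z_k,
$$

where $Z$ is a martingale with $Z_0=0$ and $\mathbb E(Z_k-Z_{k-1})^2\le C\tau$.

*Step 4: all times at once.* The Hájek–Rényi inequality for martingales (Chow, 1960) states that, for positive nondecreasing numbers $b_k$,

$$
\mathbb P(\exists k:|Z_k|\ge b_k)\le\sum_k\frac{\mathbb E(Z_k-Z_{k-1})^2}{b_k^2}.
$$

With $b_k=A/2+c_4\tau k$, the right side is at most $C/A$. By Markov's inequality, the term $C(1+R)$ exceeds $A/2$ with probability $O(1/A)$. Outside these two events, $\Phi(t_{k+1})\ge c_4\tau k-A$ for all $k$. ∎
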